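# Reach–Align–Slide in Diffusion Models Is Sharply Characterized by the Nearest-Neighbor Geometry of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Qiu and Tao (2026) describe diffusion sampling as reaching, aligning with, and sliding along a log-density ridge of the training set. We prove a sharp form of each stage. For a $k$-dimensional ridge of generic data in $\mathbb R^d$ and early-stopping time $\delta$, the mean squared normal and tangential noise floors are asymptotically $2(d-k)\delta$ and $2k\delta$. The earlier bounds were $O(d\delta^c)$ with $c<1$, and $O(d\sqrt\delta)$. The exponents at which past errors are forgotten rise from $c<1$ and $1/2$ to every $c<2$, and $c=2$ is impossible. The probability of missing the ridge falls from order $\sqrt\varepsilon$ in the loss $\varepsilon$ to the optimal $1-e^{-\varepsilon}$.

Our alignment bound has a remainder for errors made far from the data. Such a term is necessary: on three data points, tangential error alone can move samples a constant distance off the ridge. We then prove that alignment under arbitrarily large tangential error does hold for the Gabriel graph, which completes the straight pieces of the one-dimensional ridge to full edges.

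## 1 Introduction

A diffusion model (Ho et al., 2020; Song et al., 2021) that learns the empirical score exactly returns its training points. New samples therefore come from the error of the learned model. He, Qiu and Tao (2026), cited below as HQT, split this error into components normal and tangent to a ridge $\mathcal R_t$ of the smoothed empirical density. Their Theorems 3.2 and 3.3 bound the mean squared normal and tangential displacements of the output by

$$
O\Big(d\delta^c+\delta^c\int h_t^{-1-c}\,\mathbb E|e_A^\dagger|^2\,dt\Big),\qquad \dagger\in\{\perp,\parallel\}. \tag{1}
$$

Here $h_t$ is the noise variance, and $e_A^\dagger$ is a component of the posterior-mean error along the trajectory. The exponent is $c\in[\frac12,1)$ for $\perp$ and $c=\frac12$ for $\parallel$. These upper bounds leave a question open:

> *Exactly how far does each component of the error move a sample, and when can the two components be treated separately?*

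The answer depends on nearest neighbors. At small noise and away from ties, the ridge is exponentially close to the flat spanned by the $k+1$ nearest data points. Near one training point the dynamics is then almost linear. The main difficulty is global, since a trajectory may change its nearest neighbors many times. We bound the last time it is away from a reference set using only the errors made away from that set.

The closest later work is Liao (2026), who proves convergence to a training point when a weighted average of the full error vanishes. Alieva et al. (2026) prove convergence to a smooth data manifold under a relative error bound. Both measure distance to the support of the data. Our results separate directions and cover samples that stay a constant distance from the support. Appendix A gives further comparisons and credits.

We proceed in three steps. We

1. identify the ridge at small noise and prove sharp reach, align and slide bounds, with no smoothness or positive-reach hypothesis on the ridge (Section 3);
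2. derive the optimal dependence on weighted losses (Section 4);
3. show that the bounds are attained, and that the normal bound in (1) cannot hold uniformly over models without an additional term (Section 5).

## 2 Preliminaries

**Data and sampler.** Let $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ consist of $n\ge2$ distinct points, with minimal separation $\Delta$ and $R=\max_i|x_i|$. Put $a_t=e^{-t}$ and $h_t=1-e^{-2t}$. Let $p_t=\frac1n\sum_i\mathcal N(a_tx_i,h_tI)$ be the law of the forward process $X_t$, and let $m(t,x)=\mathbb E[a_tX_0\mid X_t=x]$.

The learned mean $m_A$ is any Borel function on $[\delta,T]\times\mathbb R^d$ with $\sup|m_A(t,x)|/(1+|x|)<\infty$. Its error is $e_A=m_A-m$. The sampler is

$$
d\tilde Y_r=\Big(\tilde Y_r+\frac{2(m_A(T-r,\tilde Y_r)-\tilde Y_r)}{h_{T-r}}\Big)dr+\sqrt2\,dB_r,\qquad \tilde Y_0\sim\mathcal N(0,I),
$$

and its output is $\hat X=\tilde Y_{T-\delta}$. Linear growth gives a weak solution, unique in law, and justifies Girsanov's theorem (Karatzas and Shreve, 1991, §§3.5, 5.3).

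**Signal-to-noise clock.** Let $u=u(t)=a_t^2/h_t$. During sampling, $u$ increases from $u_0=u(T)$ to $U=u(\delta)$. Define

$$
Z_u=\tilde Y_{T-t}/a_t,\qquad y_u=uZ_u,\qquad e_u=e_A(t,\tilde Y_{T-t})/a_t .
$$

Let $D(u,z)$ and $\Sigma(u,z)$ be the mean and covariance of the data under the probability weights $w_i\propto e^{-u|z-x_i|^2/2}$. We have $y=g\tilde Y$ with $g=a_t/h_t$. Since $dg/dr=(2/h_t-1)g$ and $du/dr=2g^2$,

$$
dy_u=\big(D(u,Z_u)+e_u\big)\,du+dW_u \tag{2}
$$

for a Brownian motion $W$. We start it at $W_{u_0}=\sqrt{u_0}\,\tilde Y_0$, so that $G=W_U/\sqrt U$ is standard Gaussian. The *response* to a process $f$ is

$$
\Gamma[f]=\frac{a_\delta}{U}\int_{u_0}^Uf_u\,du=\int_\delta^T\frac{2h_\delta a_t}{a_\delta h_t^2}\;a_tf_{u(t)}\,dt .
$$

**Ridge.** Fix $1\le k<d$ and a threshold $\beta_t=c_0/h_t$ with $0<c_0<1$. At $x=a_tz$,

$$
\nabla\log p_t=\frac{a_t}{h_t}(D-z),\qquad \nabla^2\log p_t=\frac{u\Sigma-I}{h_t}.
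$$

Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_j$. The ridge of HQT is therefore $\mathcal R_t=a_t\mathsf R_u$, where

$$
\mathsf R_u=\{z:\ D-z\in\operatorname{span}(v_1,\dots,v_k),\ \ u\mu_{k+1}\le1-c_0\}.
$$

If $\mu_k=\mu_{k+1}$, any ordered eigenbasis is allowed.

**Conventions.** We write $\mathsf d_F(z)=\operatorname{dist}(z,F)$, and $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm. Constants $C$ may depend on the data, on $d,k,c_0$, and on fixed geometric choices. They never depend on $m_A$, $\delta$ or $T$. We assume $T\ge1$ and $\delta\le1/C$. The letter $\xi$ denotes a nonnegative random variable with $\mathbb P(\xi>x)\le Ce^{-x/C}$. Both $C$ and $\xi$ may change from line to line.

## 3 Sharp Geometry of the Inference Process

### 3.1 Data-dependent Geometry – Flats, Cores and Skeletons

For a nonempty index set $I$, let $A_I$ be the affine hull of $\{x_i:i\in I\}$, and let $P_I$ be the orthogonal projector onto its direction space. Put

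$$
\Omega_I=\{z:\ |z-x_i|<|z-x_l|\ \text{ for all } i\in I,\ l\notin I\}.
$$

In particular, $\Omega_{\{i\}}$ is the open Voronoi cell of $x_i$.

**Proposition 3.1 (The ridge is flat away from ties).** *Suppose $j=\dim A_I\le k$, and let $S\subset\Omega_I$ be compact. For $u\ge C$ and $\epsilon_u=Ce^{-u/C}$:*

1. *On $S$, $\mu_{j+1}\le\epsilon_u$. The projector onto the top $j$ eigenvectors of $\Sigma$ is well defined and within $\epsilon_u$ of $P_I$.*
2. *Every point of $A_I\cap S$ is within $\epsilon_u$ of $\mathsf R_u$.*
3. *If $j=k$, every point of $\mathsf R_u\cap S$ is within $\epsilon_u$ of $A_I$.*

**Directions at a training point.** Among the sets $\{l:|x_l-x_i|\le r\}$, $r\ge0$, let $I_i$ be the largest whose affine hull has dimension at most $k$. Call this dimension $k_i$, and put $P_i^\parallel=P_{I_i}$ and $P_i^\perp=I-P_i^\parallel$.

The data are *untied* if $k_i=k$ for all $i$. Almost every data set with $n>k$ is untied, with $I_i$ indexing $x_i$ and its $k$ nearest neighbors.

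**Definition 3.1 (Cores).** A *core* of $x_i$ is a compact convex set $K_i$ with $x_i\in K_i\subset\Omega_{\{i\}}$. It is *flat* if its orthogonal projection onto $A_{I_i}$ lies in $\Omega_{I_i}$.

A closed ball centered at $x_i$ is a core if its radius is below $\Delta/2$. It is a flat core if its radius is below

$$
\gamma=\min_i\operatorname{dist}\big(x_i,\ \mathbb R^d\setminus(\Omega_{\{i\}}\cap\Omega_{I_i})\big)>0 .
$$

To follow samples that travel between training points, we need larger sets.

**Definition 3.2 (Skeletons).** A *skeleton* is a finite union $K\supset\mathcal X$ of compact convex pieces $F$, such that every data point nearest to a point of $F$ belongs to $F$. A number $\rho>0$ is a *width* of $K$ if

$$
|z-x_l|\ge\mathsf d_{\mathcal X}(z)+5\rho\qquad\text{for every piece }F,\ z\in F,\ x_l\notin F .
$$

By compactness, every sufficiently small $\rho$ is a width. A union of cores $K_1,\dots,K_n$ is a skeleton. A second example is the Gabriel graph $\mathcal G$ (Gabriel and Sokal, 1969). It consists of $\mathcal X$ and all segments $[x_i,x_j]$ whose closed diametral ball contains no third data point.

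**Proposition 3.2.** *For every data set, $\mathcal G$ is a skeleton. The segment $[x_i,x_j]$ is an edge if and only if $A_{\{i,j\}}\cap\Omega_{\{i,j\}}\neq\emptyset$.*

Thus the edges correspond exactly to the pairs that contribute a straight piece to the one-dimensional ridge in Proposition 3.1. For the square and the right triangle in HQT's experiments, $\mathcal G$ consists of the four sides and the two legs, respectively.

### 3.2 Stage 1 – Reaching the Tube and Staying There

The later stages need the trajectory to remain in a tube. We therefore bound the last time it is outside.

**Theorem 3.1 (Reach).** *Let $K$ be a skeleton of width $\rho$. Let $\tau$ be the last $u\in[u_0,U]$ with $\mathsf d_K(Z_u)\ge2\rho$, or $u_0$ if there is none. Then almost surely*

$$
\tau+\tau\,\mathsf d_{\mathcal X}(Z_\tau)\le \xi+C\int_{u_0}^{\tau}|e_u|\,\mathbf 1\{\mathsf d_K(Z_u)>\rho\}\,du .
$$

Errors made within distance $\rho$ of $K$ do not appear, however large they are. The proof is in Appendix C. Theorem 4.1 gives a companion bound in terms of the training loss.

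### 3.3 Stage 2 – Normal Alignment

Fix cores $K_1,\dots,K_n$. Let $\iota(z)$ be the index of the data point nearest to $z$, taking the smallest index in a tie, and write $\iota=\iota(Z_U)$. Define

$$
e_u^\dagger=P^\dagger_{\iota(Z_u)}e_u,\qquad e_u^{\rm out}=e_u\mathbf 1\{Z_u\notin\textstyle\bigcup_iK_i\},\qquad \mathrm{Rem}=C\big(\delta+\|\Gamma[|e^{\rm out}|]\|_2\big).
$$

For untied data, Proposition 3.1 shows that near $x_i$ these projectors agree with the Hessian projectors used by HQT, up to an exponentially small error.

**Theorem 3.2 (Align).** *For every data set and every choice of flat cores,*

$$
\|\operatorname{dist}(\hat X,\mathcal R_\delta)\|_2\le\sqrt{(d-\min_ik_i)\,h_\delta}+\|\Gamma[|e^\perp|]\|_2+\mathrm{Rem}. \tag{3}
$$

*If the data are untied and the cores are balls of radius $r<\gamma/2$ centered at the $x_i$, then also*

$$
\Big|\,\|\operatorname{dist}(\hat X,\mathcal R_\delta)\|_2-\sqrt{(d-k)h_\delta}\,\Big|\le\|\Gamma[|e^\perp|]\|_2+\mathrm{Rem}, \tag{4}
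$$

$$
\Big\|\operatorname{dist}(\hat X,\mathcal R_\delta)-|P_\iota^\perp(\hat X-a_\delta x_\iota)|\Big\|_2\le\mathrm{Rem}. \tag{5}
$$

The remainder counts tangential error once the sample leaves the cores. Proposition 5.1 shows that this dependence cannot be dropped for the ridge. On a skeleton such as $\mathcal G$, however, a sample can cross any number of Voronoi cells at no cost.

Let $\pi(z)$ be a Borel choice of nearest point in $K$. Put $\nu(z)=(z-\pi(z))/\mathsf d_K(z)$ off $K$, and $\nu=0$ on $K$.

**Theorem 3.3 (Alignment under arbitrary tangential error).** *Let $K$ be a skeleton of width $\rho$.*

1. *For every model,*
$$
\|\operatorname{dist}(\hat X,a_\delta K)\|_2\le\sqrt{d\,h_\delta}+\big\|\Gamma[\langle\nu(Z),e\rangle_+]\big\|_2+C\big\|\Gamma[\,|e|\mathbf 1\{\mathsf d_K(Z)>\rho\}]\big\|_2+C\delta .
$$
2. *Let $C\le u_1\le U$. Suppose $\langle\nu(Z_u),e_u\rangle\le\rho$ whenever $u\ge u_1$ and $\mathsf d_K(Z_u)\le2\rho$. Then*
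$$
\mathbb P\big(\tau>u_1\ \big|\ \mathsf d_K(Z_{u_1})\le\rho\big)\le e^{-\rho^2u_1/8}.
$$

Inside the tube, only the outward normal component of the error matters. Corners and branch points of $K$ are allowed. Both theorems are proved in Appendix D.

### 3.4 Stage 3 – Tangential Sliding

The next result bounds the tangential displacement and also identifies it as a vector.

**Theorem 3.4 (Slide).** *For every data set and every choice of cores,*

$$
\|P_\iota^\parallel(\hat X-a_\delta x_\iota)\|_2\le\sqrt{kh_\delta}+\|\Gamma[|e^\parallel|]\|_2+\mathrm{Rem}. \tag{6}
$$

*For untied data, the left side is also at least $\sqrt{kh_\delta}-\|\Gamma[|e^\parallel|]\|_2-\mathrm{Rem}$. Moreover, for every data set,*

$$
\big\|\hat X-a_\delta x_\iota-\sqrt{h_\delta}\,G-\Gamma[e]\big\|_2\le\mathrm{Rem}. \tag{7}
$$

So the output is a training point, plus Gaussian noise, plus a weighted average of the error along the path. These three terms need not be independent. The remainder is smaller than the noise even for errors of constant size.

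**Corollary 3.1.** *Suppose each $K_i$ contains the ball of radius $r$ about $x_i$. Suppose $|e_A|\le M$ everywhere, and $|e_A(t,\cdot)|\le\eta<r$ for $t\le t_0$, where $t_0>0$. Then $\mathrm{Rem}\le C'\delta$, where $C'$ may also depend on $M,\eta,t_0,T$.*

Hence (6) and (7) hold with remainder $O(\delta)$ for every $\eta<\Delta/2$, and (3) does for every $\eta<\gamma$. The threshold $\Delta/2$ is optimal for (7), as shown in Section 5.3.

## 4 From Losses to Generation Geometry

### 4.1 Weighted Directional Losses

Since $dh_t=2a_t^2dt$, for every $c<2$ we have

$$
\int_\delta^T\Big(\frac{2h_\delta a_t}{a_\delta h_t^2}\Big)^2h_t^{1+c}\,dt\le\frac{2h_\delta^c}{(2-c)a_\delta^2}.
$$

Cauchy–Schwarz then gives

$$
\|\Gamma[|e^\dagger|]\|_2^2\le\frac{2h_\delta^c}{(2-c)a_\delta^2}\int_\delta^Th_t^{-1-c}\,\mathbb E|a_te^\dagger_{u(t)}|^2\,dt. \tag{8}
$$

Here $a_te_{u(t)}^\dagger$ is the corresponding component of $e_A$. Since $h_\delta/h_t\le1$, a larger $c$ discounts past errors more strongly. Up to the remainder, Theorems 3.2 and 3.4 improve (1) as follows for untied data.

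| | HQT | This paper |
|---|---|---|
| Squared normal floor | $O(d\delta^c)$, $c<1$ | $\sim2(d-k)\delta$ |
| Squared tangential floor | $O(d\sqrt\delta)$ | $\sim2k\delta$ |
| Exponent for normal error | every $c<1$ | every $c<2$ |
| Exponent for tangential error | $c=1/2$ | every $c<2$ |

Taking $c=1-\alpha$ turns the integral in (8) into the directional loss with weight $h_t^\alpha$, evaluated along the sampler. Its coefficient has order $\delta^{1-\alpha}$ in both directions, for all $\alpha>-1$.

### 4.2 The Loss under the Forward Process

Training measures the error under $p_t$, through

$$
\varepsilon_A=\int_\delta^Th_t^{-2}\,\mathbb E|e_A(t,X_t)|^2\,dt .
$$

The next theorem determines what this number alone guarantees.

**Theorem 4.1 (Optimal reach probability).** *Let $\delta\to0$ and $r_\delta/\sqrt\delta\to\infty$. Uniformly in $m_A$ and $T$,*

$$
\mathbb P\big(\operatorname{dist}(\hat X,\mathcal R_\delta)\le r_\delta\big)\ge\exp\big(-\varepsilon_A-(R^2+d)e^{-2T}\big)-o(1).
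$$

*Conversely, let the data be untied and $\varepsilon>0$. There is a model with $\varepsilon_A\le\varepsilon$ for all $\delta,T$, and*

$$
\limsup_{\delta\to0}\mathbb P\big(\operatorname{dist}(\hat X,\mathcal R_\delta)\le\gamma/4\big)\le e^{-\varepsilon}+Ce^{-T}.
$$

The failure term $1-e^{-\varepsilon_A}\le\varepsilon_A$ replaces the term of order $\sqrt{\varepsilon_A}$ in HQT's Theorem 3.1. The proof is in Appendix F.

## 5 Examples

### 5.1 Three Points: Tangential Error Can Break Alignment

We use a data set from HQT's experiments: $x_1=(0,5)$, $x_2=(0,0)$, $x_3=(3,0)$, with $k=1$.

**Proposition 5.1.** *Fix $T$. There are models $m_A$, depending on $\delta$ and smooth in $x$, with $|e_A|\le5$ and the following properties.*

1. *Wherever $e_A(t,x)\ne0$, the ridge is a smooth curve near every ridge point closest to $x$. The component of $e_A(t,x)$ normal to the ridge at that point is at most $Ce^{-1/(C\delta)}$. This holds for both the geometric normal and the Hessian normal.*
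2. *$\liminf_{\delta\to0}\mathbb E\operatorname{dist}(\hat X,\mathcal R_\delta)^2\ge q_T/4$, where $q_T>0$ and $q_T\to1/3$ as $T\to\infty$.*

For these models, the normal bound in (1) tends to zero. Hence HQT's Theorem 3.2 cannot hold with a constant independent of the model.

In the construction, the error carries a sample along the ridge from $x_1$ into the Voronoi cell of $x_2$, and then switches off. The exact dynamics continues down the vertical axis. Near $x_2$, however, the ridge follows the horizontal axis. The sample thus leaves the ridge while remaining on the Gabriel graph. Appendix G gives the proof.

### 5.2 The Response and the Exponent Are Optimal

Take untied data, ball cores of radius $r<\gamma/2$, and unit vectors $\mathbf n_i$ in the range of $P_i^\perp$. Choose the model with $e_u=f(u)\mathbf n_{\iota(Z_u)}$, where $f$ is deterministic and $0\le f\le\eta<r$.

After time $\tau$, the direction of the error is constant, and $\int_{u_0}^\tau f\le\eta\tau$. So Lemma D.1(2), Theorem 3.1, (5) and Corollary 3.1 give, for fixed $T$,

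$$
\|\operatorname{dist}(\hat X,\mathcal R_\delta)\|_2=\Gamma[f]+O(\sqrt\delta).
$$

The response term, including its coefficient $1$, is therefore attained whenever it dominates the noise. The noise floor is attained at $f=0$, by (4).

Now let $f(u)=\eta U/(Nu)$ on $[U/N,U]$, and $f=0$ elsewhere. For fixed $N>1$ and $\delta\to0$,

$$
\Gamma[f]^2\to\frac{\eta^2\log^2N}{N^2},\qquad h_\delta^2\int_\delta^Th_t^{-3}a_t^2f^2\,dt=\frac{h_\delta^2}2\int(1+u)f^2\,du\to\frac{\eta^2\log N}{2N^2}.
$$

The ratio $2\log N$ is unbounded, so (1) fails at $c=2$ even with the remainder added. Tangent vectors $\mathbf n_i$ give the same conclusions for sliding.

### 5.3 Two Points: The Threshold $\Delta/2$

Take the data $\pm\mu\mathbf e_1$ and $m_A=0$. Then $|e_A|\le\mu=\Delta/2$, the process $y$ is a Brownian motion, and $\hat X\to0$ in probability. Also $e_u=-\mu\tanh(\mu\langle y_u,\mathbf e_1\rangle)\mathbf e_1$.

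By Brownian scaling, $\Gamma[e]$ converges in law to $-\mu\mathbf e_1\int_0^1\operatorname{sign}(B_s)\,ds$, for a scalar Brownian motion $B$. This limit has norm strictly below $\mu=|x_\iota|$ almost surely. The left side of (7) therefore does not tend to zero.

## 6 Conclusions and Limitations

Near the training points, normal and tangential errors act separately through the same response $\Gamma$, and the noise floors are exact. Farther away, this separation can fail for the ridge, but it persists for skeletons.

The remainder constants depend on the data and deteriorate near ties. For tied data, our normal component is taken relative to a flat of dimension $k_i\le k$, and we do not claim that (3) and (6) are sharp. Theorem 3.3 allows pieces of any dimension, but we identify a canonical skeleton associated with the ridge only for $k=1$. We do not analyze time discretization or the training dynamics.

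## References

- A. Alieva, G. Iyer, A. Novikov, L. Ryzhik (2026). Support recovery of diffusion models under the manifold hypothesis. arXiv:2611.18738.
- R. Baptista, A. Dasgupta, N. Kovachki, A. Oberai, A. Stuart (2025). Memorization and regularization in generative diffusion models. arXiv:2501.15785.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang (2023). Sampling is as easy as learning the score. *ICLR*.
- Y.-C. Chen, C. Genovese, L. Wasserman (2015). Asymptotic theory for density ridges. *Annals of Statistics* 43.
- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23.
- K. R. Gabriel, R. Sokal (1969). A new statistical approach to geographic variation analysis. *Systematic Zoology* 18.
- C. Genovese, M. Perone-Pacifico, I. Verdinelli, L. Wasserman (2014). Nonparametric ridge estimation. *Annals of Statistics* 42.
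- Y. He, Y. Qiu, M. Tao (2026). Diffusion model's generalization can be characterized by inductive biases toward a data-dependent ridge manifold. arXiv:2602.06021.
- J. Ho, A. Jain, P. Abbeel (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- I. Karatzas, S. Shreve (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer.
- Z. Liao (2026). Terminal localization of empirical reverse diffusions under singular score errors. arXiv:2610.40374.
- A. Montanari (2023). Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
- H. Robbins, D. Siegmund (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics* 41.
- Y. Song et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Z. Wan, Q. Wang, G. Mishne, Y. Wang (2025). Elucidating flow matching ODE dynamics with respect to data geometries and denoisers. arXiv:2412.18730.
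- T. Xu et al. (2026). Making reconstruction FID predictive of diffusion generation FID. arXiv:2603.05630.
- Z. Zhao, C. Shi, Y. Chen, Q. Ni (2026). Off-support geometry of few-step diffusion and flow matching. arXiv:2612.43481.

## Appendix A. Related Work

**Localization under score error.** Equation (2) is the stochastic localization form of the sampler (Eldan, 2013; Montanari, 2023). Liao (2026) also uses it, and the kernel of $\Gamma$ appears in his local estimate for the full error. That estimate holds on a terminal window chosen for the given process. At constant denoiser error, he treats a fixed-direction perturbation of size below about $\Delta/32$, switched on late. Corollary 3.1 covers arbitrary errors up to the optimal size $\Delta/2$, uniformly. Lemma C.2 follows the global Lyapunov approach of Liao and of Alieva et al. (2026), with a different function.

**Attracting sets.** Baptista et al. (2025) study exact dynamics through Voronoi cells. Wan et al. (2025) derive attraction and absorption for flow-matching ODEs from an acute-angle condition on the denoiser. We use that idea in Theorem 3.3, for an SDE with directional errors and a nonconvex union of pieces. Zhao et al. (2026) find a different proximity complex, the alpha complex, in few-step sampling with exact scores.

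**Ridges and standard tools.** The three-stage framework is due to HQT. It builds on the density ridges of Genovese et al. (2014) and Chen et al. (2015). Xu et al. (2026) obtain a straight ridge from a two-neighbor approximation. Proposition 3.1 makes this quantitative for every $k$. The entropy identity in Appendix F is the usual Girsanov calculation (Chen et al., 2023). The exponential supermartingale in Appendix D is of the type used by Robbins and Siegmund (1970).

## Appendix B. The Ridge at Small Noise

**Proof of Proposition 3.1.** Enlarge $S$ to a compact neighborhood $S'\subset\Omega_I$. For $z\in S'$, let $\underline w=\min_{i\in I}w_i$. By compactness, $w_l\le e^{-u/C}\underline w$ for all $l\notin I$. In particular, $\operatorname{dist}(D,A_I)\le Ce^{-u/C}$. Write

$$
\Sigma=\sum_{i<l}w_iw_l(x_i-x_l)(x_i-x_l)^{\mathsf T}=\Sigma_I+\Sigma',
$$

where $\Sigma_I$ collects the pairs inside $I$. Then $\|\Sigma'\|\le Ce^{-u/C}\underline w$.

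The largest weight is at least $1/n$ and has its index in $I$. Keeping only the pairs that contain this index gives $\Sigma_I\succeq\underline wP_I/C$. Also, $\Sigma_I$ has the same range as $P_I$. Weyl's inequalities yield

$$
\mu_{j+1}\le Ce^{-u/C}\underline w,\qquad \mu_j\ge\underline w/C\quad(\text{if }j\ge1).
$$

So for large $u$, the top-$j$ projector $P(z)$ is well defined and continuous on $S'$. For $i\le j$ we have $\mu_i(I-P_I)v_i=(I-P_I)\Sigma'v_i$, and hence $|(I-P_I)v_i|\le Ce^{-u/C}$. The projectors $P(z)$ and $P_I$ have equal rank, so part 1 follows.

Fix $i\in I$. Uniformly on $S'$, we now have

$$
(I-P(z))(D-z)=-(I-P_I)(z-x_i)+O(e^{-u/C}). \tag{9}
$$

If $j=k$, the left side vanishes on $\mathsf R_u$. This proves part 3.

For part 2, fix $z_0\in A_I\cap S$. For $v\in\ker P_I$, put $z=z_0+v$ and

$$
\Psi(v)=v+(I-P_I)(I-P(z))(D(u,z)-z).
$$

By (9), $\Psi$ maps a closed ball of radius $Ce^{-u/C}$ in $\ker P_I$ into itself. Brouwer's theorem gives a fixed point. Since $\|P(z)-P_I\|<1$, the map $I-P_I$ is injective on $\ker P(z)$. Thus $(I-P(z))(D-z)=0$ at the fixed point.

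There, $D-z$ lies in the span of the top $j\le k$ eigenvectors, and $u\mu_{k+1}\le u\epsilon_u\le1-c_0$. So $z\in\mathsf R_u$. ∎

**Proof of Proposition 3.2.** Let $z$ lie on an edge $[x_i,x_j]$. The closed ball about $z$ through the nearer endpoint is contained in the diametral ball, so it contains no third data point. Hence the edges and the singletons are valid pieces. Also, the midpoint of an edge lies in $\Omega_{\{i,j\}}$.

Conversely, let $z\in A_{\{i,j\}}\cap\Omega_{\{i,j\}}$. The closed ball about $z$ through the farther of $x_i,x_j$ contains the diametral ball and no third data point. So $[x_i,x_j]$ is an edge. ∎

## Appendix C. Proofs for Stage 1

Let $M_u=\int_{u_0}^u\langle H,dW\rangle$ with $|H|\le\Lambda$. The exponential supermartingale gives $\mathbb P(\sup_u(M_u-\epsilon u)>x)\le e^{-2\epsilon x/\Lambda^2}$. Applying this to both signs and to each coordinate, we obtain, for every fixed $\epsilon>0$,

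$$
|M_u|\le\epsilon u+\xi\qquad\text{simultaneously for all }u\in[u_0,U]. \tag{10}
$$

This holds for every vector stochastic integral with integrand bounded by $C$, and also for $W$. Since $u_0<1$, we also have $|y_{u_0}|\le\xi$.

**Lemma C.1.** *Let $F$ be a piece of a skeleton of width $\rho$, and let $\mathsf d_F(z)\le2\rho$. Then $w_l\le e^{-u\rho^2/2}$ for every $x_l\notin F$. Consequently $\mathsf d_F(D(u,z))\le Ce^{-u\rho^2/2}$.*

**Proof.** Definition 3.2 and the triangle inequality give $|z-x_l|\ge\mathsf d_{\mathcal X}(z)+\rho$. Comparing $w_l$ with the weight of a nearest data point proves the first claim. The second follows from convexity of $\mathsf d_F$. ∎

**Lemma C.2.** *Fix $\epsilon>0$. Almost surely, for all $u_0\le s\le u\le U$,*

$$
u\,\mathsf d_{\mathcal X}(Z_u)\le s\,\mathsf d_{\mathcal X}(Z_s)+C\int_s^u|e_v|\,dv+\epsilon u+\xi .
$$

**Proof.** We work in the variables $(u,y)$, in which $w_i\propto\exp(\langle y,x_i\rangle-u|x_i|^2/2)$. Let $\mathcal L=\partial_u+D\cdot\nabla_y+\frac12\Delta_y$. Differentiation gives

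$$
\nabla w_i=w_i(x_i-D),\qquad \Delta_y w_i=w_i(|x_i-D|^2-\operatorname{tr}\Sigma),\qquad \partial_uw_i=\tfrac12w_i(|D|^2+\operatorname{tr}\Sigma-|x_i|^2).
$$

Hence $\mathcal Lw_i=0$, and $\mathcal L(w_if)=w_i(\partial_u+x_i\cdot\nabla+\frac12\Delta_y)f$ for smooth $f$. Put

$$
q_i=|y-ux_i|^2,\qquad Q=\sum_iw_iq_i=|y-uD|^2+u^2\operatorname{tr}\Sigma .
$$

The preceding identity gives $\mathcal LQ=d$.

The quantity $q_i+2u\log w_i$ does not depend on $i$. Since the entropy of $w$ is at most $\log n$, it follows that

$$
\min_iq_i\le Q\le\min_iq_i+2u\log n. \tag{11}
$$

It also follows that

$$
\nabla Q=2(y-uD)-2u\sum_iw_i(\log w_i)(x_i-D).
$$

Two applications of Cauchy–Schwarz give

$$
|\nabla Q|\le2\sqrt Q\,\Big(1+\sum_iw_i\log^2w_i\Big)^{1/2}\le C\sqrt Q .
$$

Therefore $V=\sqrt{Q+u}$ satisfies $|\nabla V|\le C$. By concavity of the square root, $\mathcal LV\le(d+1)/(2\sqrt u)$. Itô's formula along (2) yields

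$$
V_u\le V_s+C\sqrt u+C\int_s^u|e_v|\,dv+M_u-M_s,\qquad M=\int\langle\nabla V,dW\rangle .
$$

By (11), $u\,\mathsf d_{\mathcal X}(Z_u)\le V_u\le u\,\mathsf d_{\mathcal X}(Z_u)+C\sqrt u$. Now apply (10) with $\epsilon/3$, and bound the square-root terms by $\epsilon u/3+C$. ∎

These bounds hold simultaneously at all times. We may therefore evaluate them at last-exit times, which are not stopping times.

**Proof of Theorem 3.1.** Let $J$ be the integral in the statement. If $\mathsf d_K(Z_u)<2\rho$ throughout, then $\tau=u_0$ and the left side is at most $C$. Otherwise,

$$
\mathsf d_{\mathcal X}(Z_\tau)\ge\mathsf d_K(Z_\tau)\ge2\rho. \tag{12}
$$

Let $s$ be the last time before $\tau$ with $\mathsf d_K(Z_s)\le\rho$, or $u_0$ if there is none. Then $\int_s^\tau|e_u|\,du\le J$. With $L=1+\operatorname{diam}(K)/\rho$, we claim that

$$
s\,\mathsf d_{\mathcal X}(Z_s)\le L(J+\epsilon\tau)+\xi. \tag{13}
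$$

If there is no such time, the left side is at most $|y_{u_0}|+R$, and (13) holds.

Otherwise, some piece $F$ has $\mathsf d_F(Z_s)=\rho$. Let $s'$ be the first later time with $\mathsf d_F(Z_{s'})=2\rho$. By (12), $s'\le\tau$. Integrating (2) gives

$$
s'Z_{s'}=sZ_s+\int_s^{s'}D\,du+\int_s^{s'}e_u\,du+W_{s'}-W_s .
$$

If we replace $Z_s$ and $D$ by their projections onto $F$, the first two terms on the right sum to a point of $s'F$, by convexity. Lemma C.1 and (10) therefore give

$$
2\rho s'\le\rho s+J+\epsilon\tau+\xi .
$$

Thus $\rho s\le J+\epsilon\tau+\xi$. Since $\mathsf d_{\mathcal X}(Z_s)\le L\rho$, this proves (13).

Now apply Lemma C.2 on $[s,\tau]$, and choose $\epsilon=\rho/(L+1)$. We obtain

$$
\tau\,\mathsf d_{\mathcal X}(Z_\tau)\le CJ+\rho\tau+\xi .
$$

By (12), $\rho\tau$ is at most half of the left side. Absorbing it bounds both terms in the theorem. ∎

## Appendix D. Proofs for Stage 2

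### D.1 Alignment to the Ridge

Let $K=\bigcup_iK_i$. Choose a width $\rho$ so small that the closed $2\rho$-neighborhoods $K_i^+$ are still cores. If the $K_i$ are flat, or are balls of radius below $\gamma/2$, we require the same of the $K_i^+$. Put

$$
H=\int_{u_0}^U|e_u^{\rm out}|\,du,\qquad M_u^\dagger=\int_{u_0}^uP^\dagger_{\iota(Z_v)}\,dW_v .
$$

Since $a_\delta/U=2\sinh\delta$, we have $\|\frac{a_\delta}U(CH+\xi)\|_2\le\mathrm{Rem}$.

**Lemma D.1.** *Each of the following vectors has norm at most $CH+\xi$:*

1. $y_U-Ux_\iota-W_U-\int_{u_0}^Ue_u\,du$;
2. $P_\iota^\dagger(y_U-Ux_\iota)-M_U^\dagger-\int_\tau^Ue_u^\dagger\,du$, *for $\dagger\in\{\perp,\parallel\}$.*

**Proof.** The $K_i^+$ are disjoint compact sets. If $\tau<U$, continuity forces $Z_u\in K_\iota^+$ throughout $[\tau,U]$. The only data point in $K_\iota$ is $x_\iota$. Using Lemma C.1, we get

$$
\iota(Z_u)=\iota\ \text{ on }[\tau,U],\qquad \int_\tau^U|D-x_\iota|\,du\le C .
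$$

Both statements are trivial if $\tau=U$.

By (2), the first vector equals

$$
y_{u_0}-W_{u_0}-u_0x_\iota+\int_{u_0}^U(D-x_\iota)\,du,
$$

which has norm at most $\xi+2R\tau$. The second equals

$$
P_\iota^\dagger(y_\tau-\tau x_\iota)+\int_\tau^UP_\iota^\dagger(D-x_\iota)\,du-M_\tau^\dagger .
$$

By (10), its norm is at most $\tau\,\mathsf d_{\mathcal X}(Z_\tau)+\tau+\xi$. Theorem 3.1 finishes both estimates. ∎

**Proof of Theorem 3.2.** If $\tau<U$, then $Z_U\in K_\iota^+$. Its projection onto $A_{I_\iota}$ lies in a fixed compact subset of $\Omega_{I_\iota}$. By Proposition 3.1(2),

$$
\operatorname{dist}(Z_U,\mathsf R_U)\le|P_\iota^\perp(Z_U-x_\iota)|+\epsilon_U .
$$

If $\tau=U$, apply Proposition 3.1(2) at $x_\iota$. Then both $\operatorname{dist}(Z_U,\mathsf R_U)$ and $|P_\iota^\perp(Z_U-x_\iota)|$ are at most $\mathsf d_{\mathcal X}(Z_U)+\epsilon_U$. By Theorem 3.1, this is at most $(CH+\xi)/U$. In either case,

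$$
U\operatorname{dist}(Z_U,\mathsf R_U)-|P_\iota^\perp(y_U-Ux_\iota)|\le CH+\xi. \tag{14}
$$

Itô's isometry gives

$$
\mathbb E|M_U^\dagger|^2=\mathbb E\int_{u_0}^U\operatorname{rank}P^\dagger_{\iota(Z_u)}\,du. \tag{15}
$$

Combine (14), Lemma D.1(2) and (15), and multiply by $a_\delta/U$. Since $a_\delta/\sqrt U=\sqrt{h_\delta}$, this proves (3).

Now suppose the data are untied and the $K_i^+$ are balls of radius $r^+<\gamma/2$. If $\tau<U$, a ridge point nearest to $Z_U$ lies within $2r^++\epsilon_U$ of $x_\iota$. For large $U$, it therefore lies in a fixed compact subset of $\Omega_{I_\iota}$. By Proposition 3.1(3), it is within $\epsilon_U$ of $A_{I_\iota}$.

Together with the case $\tau=U$ above, this shows that (14) holds with an absolute value on the left. That is (5). Finally, (15) now equals $(d-k)(U-u_0)$ for $\dagger=\perp$. Lemma D.1(2) and the triangle inequality in both directions give (4). ∎

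### D.2 Alignment to a Skeleton

The distance to a skeleton is not smooth, so we prove the required Itô inequality directly. Put

$$
b_u=\langle\nu(Z_u),e_u\rangle_++\langle\nu(Z_u),D-\pi(Z_u)\rangle_+ .
$$

Fix $u_1\in[u_0,U]$ and a nonnegative variable $L_{u_1}$ measurable at time $u_1$. For $u\ge u_1$, define

$$
L_u=L_{u_1}+\int_{u_1}^ub_v\,dv,\qquad \phi_u=(u\,\mathsf d_K(Z_u)-L_u)_+,\qquad r_u=\phi_u\,\nu(Z_u).
$$

Note that $|r_u|=\phi_u$.

**Lemma D.2.** *The continuous process $\phi_u^2-d\cdot u-2\int_{u_1}^u\langle r_v,dW_v\rangle$ is almost surely nonincreasing.*

**Proof.** Write $\pi_u=\pi(Z_u)$ and $\nu_u=\nu(Z_u)$. For $u<v$, put

$$
\zeta_{u,v}=y_v-y_u-(v-u)\pi_u-(L_v-L_u)\nu_u .
$$

Then

$$
y_v-v\pi_u=r_u+\zeta_{u,v}+\big(\min\{u\,\mathsf d_K(Z_u),L_u\}+L_v-L_u\big)\nu_u .
$$

The last term has norm at most $L_v$, and $v\,\mathsf d_K(Z_v)\le|y_v-v\pi_u|$. Hence $\phi_v\le|r_u+\zeta_{u,v}|$, and so

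$$
\phi_v^2-\phi_u^2\le2\langle r_u,\zeta_{u,v}\rangle+|\zeta_{u,v}|^2 .
$$

Sum this over partitions of a fixed interval $[s,s']$ with mesh tending to zero. The quadratic terms converge in probability to $d\cdot(s'-s)$.

For the linear terms, note that Lebesgue-almost every point has a unique nearest point in $K$, and that $\pi$ is continuous at such points. Each $Z_u$ has a density, by Girsanov's theorem. Thus the left-endpoint approximations of $\pi_u$ and $r_u$ converge for almost every $(u,\omega)$. They are dominated by a locally bounded process. Dominated convergence for ordinary and stochastic integrals gives the limit

$$
2\int_s^{s'}\langle r_u,dW_u\rangle+2\int_s^{s'}\phi_u\big(\langle\nu_u,D+e_u-\pi_u\rangle-b_u\big)\,du .
$$

The second integrand is nonpositive. This proves the claim for rational $s,s'$, and continuity gives the rest. ∎

**Proof of Theorem 3.3.** Suppose $\mathsf d_K(z)\le2\rho$, and let $F$ be a piece containing $\pi(z)$. Then $\pi(z)$ is the projection of $z$ onto the convex set $F$. Hence $\langle\nu(z),f-\pi(z)\rangle\le0$ for all $f\in F$, and Lemma C.1 gives

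$$
\langle\nu(z),D-\pi(z)\rangle_+\le Ce^{-u\rho^2/2}. \tag{16}
$$

For arbitrary $z$, the left side is at most $\operatorname{diam}K$.

For part 1, take $u_1=u_0$ and $L_{u_0}=u_0\mathsf d_K(Z_{u_0})\le\xi$, so that $\phi_{u_0}=0$. Lemma D.2, localization and Fatou's lemma give $\mathbb E\phi_U^2\le d\cdot U$. By (16),

$$
U\mathsf d_K(Z_U)\le\phi_U+L_U\le\phi_U+\int_{u_0}^U\langle\nu_u,e_u\rangle_+\,du+C\tau+\xi .
$$

Apply Theorem 3.1, multiply by $a_\delta/U$, and take $L^2$ norms.

For part 2, take $L_{u_1}=\rho u_1$, so that $\phi_{u_1}=0$ on the conditioning event. Lemma D.2 and integration by parts give

$$
\frac{\phi_u^2}{2u}-\frac d2\log\frac u{u_1}\le\int_{u_1}^u\Big\langle\frac{r_v}v,dW_v\Big\rangle-\frac12\int_{u_1}^u\frac{|r_v|^2}{v^2}\,dv. \tag{17}
$$

Suppose the distance to $K$ first reaches $2\rho$ at a time $s>u_1$. The hypothesis and (16) give $L_s\le\rho s+C\le3\rho s/2$, provided $u_1$ is large enough. Hence $\phi_s\ge\rho s/2$.

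If also $u_1\ge4d/\rho^2$, the left side of (17) at time $s$ is at least $\rho^2u_1/8$. The exponential of the right side is a nonnegative local martingale starting at $1$. The maximal inequality completes the proof. ∎

## Appendix E. Proofs for Stage 3

**Proof of Theorem 3.4.** Multiplying Lemma D.1(1) by $a_\delta/U$ gives (7). By (15), $\mathbb E|M_U^\parallel|^2\le k(U-u_0)$, with equality for untied data. Lemma D.1(2) then gives (6) and the lower bound. ∎

We next record the law of the exact dynamics. The function $N(u,y)=\sum_i\exp(\langle y,x_i\rangle-u|x_i|^2/2)$ satisfies $(\partial_u+\frac12\Delta_y)N=0$ and $D=\nabla_y\log N$. So when $e=0$, the path density relative to Brownian motion is $N(u,y_u)/N(u_0,y_{u_0})$. This is a mixture of the densities of constant drifts. Thus, in law as processes,

$$
y_u=y_{u_0}+(u-u_0)x_{\mathsf i}+W'_{u-u_0},\qquad \mathbb P(\mathsf i=i\mid y_{u_0})=w_i(u_0,Z_{u_0}), \tag{18}
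$$

where $W'$ is a standard Brownian motion independent of $(y_{u_0},\mathsf i)$.

**Proof of Corollary 3.1.** Choose $\eta<\eta'<r'<r$. The assumptions give $|e_u|\le Me^T$ and the deterministic bound

$$
\int_{u_0}^u|e_v|^2dv\le\eta'^2u+C' .
$$

Let $E_u=\{\mathsf d_{\mathcal X}(Z_u)>r\}$, and let $\mathbb P_0$ be the law of the exact dynamics with the same initialization. By (18) and the Gaussian tail bound, $\mathbb P_0(E_u)\le C'e^{-r'^2u/2}$.

For $q>1$, the Girsanov density up to time $u$ has $L^q(\mathbb P_0)$ norm at most $\exp(\frac{q-1}2(\eta'^2u+C'))$. Hölder's inequality with $q=r'/\eta'$ yields

$$
\mathbb P(E_u)\le C'e^{-(r'-\eta')^2u/2}.
$$

By Minkowski's inequality, $\|H\|_2\le Me^T\int_{u_0}^U\mathbb P(E_u)^{1/2}du\le C'$. Finally, $\Gamma[|e^{\rm out}|]=2H\sinh\delta$. ∎

## Appendix F. From the Training Loss to Reaching

**Proof of Theorem 4.1.** Let $\mathbb P^\leftarrow$ be the path law of the reversed forward process. Its drift differs from the sampler's by $2e_A/h_t$, and both have diffusion coefficient $\sqrt2$. Girsanov's theorem gives

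$$
\mathrm{KL}(\mathbb P^\leftarrow\|\mathbb P)=\varepsilon_A+\mathrm{KL}(p_T\|\mathcal N(0,I))\le\varepsilon_A+(R^2+d)e^{-2T}=:\bar\varepsilon .
$$

The inequality uses convexity of relative entropy and its formula for Gaussians.

Let $E$ be the event that the endpoint is within $r_\delta$ of $\mathcal R_\delta$. By Proposition 3.1(2), each $a_\delta x_i$ is exponentially close to $\mathcal R_\delta$. Hence $\alpha_\delta=\mathbb P^\leftarrow(E^c)$ tends to zero, and it does not depend on $m_A$ or $T$. With $\mathsf H$ the binary entropy, data processing gives

$$
\bar\varepsilon\ge(1-\alpha_\delta)\log\frac1{\mathbb P(E)}-\mathsf H(\alpha_\delta).
$$

Therefore

$$
\mathbb P(E)\ge\exp\Big(-\frac{\bar\varepsilon+\mathsf H(\alpha_\delta)}{1-\alpha_\delta}\Big)=e^{-\bar\varepsilon}-o(1),
$$

uniformly in $\bar\varepsilon\ge0$.

For the converse, take a unit vector $\mathbf n$ in the range of $P_1^\perp$, and put $x_*=x_1+\gamma\mathbf n/3$. The closed ball of radius $3\gamma/10$ about $x_*$ lies in $\Omega_{I_1}$ and misses $A_{I_1}$. By Proposition 3.1(3), it misses $\mathsf R_U$ for large $U$.

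Let $m_A$ be the exact posterior mean of the distribution $p'$ that gives mass $e^{-\varepsilon}/n$ to each $x_i$ and the remaining mass to $x_*$. Its reversed path law $\mathbb P'$ satisfies $\mathbb P'\ge e^{-\varepsilon}\mathbb P^\leftarrow$. Hence

$$
\varepsilon_A\le\mathrm{KL}(\mathbb P^\leftarrow\|\mathbb P')\le\varepsilon .
$$

The sampler differs from $\mathbb P'$ only in its initial law. By Pinsker's inequality, its output is within total variation $Ce^{-T}$ of $p'_\delta$. As $\delta\to0$, the law $p'_\delta$ concentrates mass $1-e^{-\varepsilon}$ at $x_*$. This proves the converse. ∎

## Appendix G. The Three-Point Construction

**Proof of Proposition 5.1.** For $z=(z_1,z_2)$, put

$$
\ell(z)=|z-x_1|^2-|z-x_3|^2=16+6z_1-10z_2 .
$$

Then $\Omega_{\{1,2\}}=\{\ell<0,\ z_1<3/2\}$ and $\Omega_{\{2,3\}}=\{\ell>0,\ z_2<5/2\}$. Also $|\nabla\ell|<12$.

Let $S=\{0\}\times[2,5]$, and let $S^r$ be its closed $r$-neighborhood. Since $\ell\le-4$ on $S$, we have $S^{0.3}\subset\Omega_{\{1,2\}}$. Choose a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ on $S^{0.05}$ and is supported in $S^{0.1}$. Writing $D=(D_1,D_2)$, define

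$$
e_A(t,a_tz)=-a_t\,\mathbf 1\{U/5\le u\le U/2\}\,\chi(z)\,D_2(u,z)\,\mathbf e_2 .
$$

Since $0\le D_2\le5$, we have $|e_A|\le5$.

*The error is tangential.* On $S^{0.3}$, the ratios $w_3/w_1$ and $w_3/w_2$, and their gradients in $z$, are $O(e^{-u/C})$. The pair formula for $\Sigma$ in Appendix B then gives

$$
\Sigma/(w_1w_2)\to25\,\mathbf e_2\mathbf e_2^{\mathsf T},\qquad D_1=3w_3\to0,
$$

exponentially fast in $C^1(S^{0.3})$. So the bottom eigenvector $v_2$, suitably signed, tends to $\mathbf e_1$ in the same sense. Since $\nabla_zD=u\Sigma=O(u)$, it follows that

$$
\langle v_2,D-z\rangle\to-z_1\qquad\text{exponentially fast in }C^1(S^{0.3}).
$$

The threshold condition holds on $S^{0.3}$ by Proposition 3.1(1), so the ridge there is the zero set of this function. It is a smooth curve, and both its geometric normal and its Hessian normal are exponentially close to $\mathbf e_1$.

By Proposition 3.1(2), every ridge point nearest to a point of $S^{0.1}$ lies in $S^{0.25}$ for large $u$. The error is parallel to $\mathbf e_2$ and acts only when $u\ge U/5$. This proves part 1.

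*The trajectory.* The dynamics is exact before time $U/5$. By (18), the event

$$
|y_{U/5}-U\mathbf e_2|\le U^{2/3},\qquad \sup_{u\le U}|W_u|\le U^{2/3}
$$

has probability tending to $q_T=\mathbb E\,w_1(u_0,Z_{u_0})>0$. As $T\to\infty$, both $u_0$ and $y_{u_0}$ tend to zero, so $q_T\to1/3$.

Work on this event. For $u\ge U/5$, as long as $|y_u-U\mathbf e_2|\le U/100$, the point $Z_u$ is within $0.05$ of $(0,U/u)$. There are two phases.

- For $u\le U/2$, we have $\chi(Z_u)=1$. The drift in (2) is $(3w_3,0)$.
- For $u>U/2$, the point $Z_u$ lies in a fixed compact subset of the open Voronoi cell of $x_2=0$. The drift is $D$.

In both phases the drift is $O(e^{-U/C})$. Therefore $|y_u-U\mathbf e_2|\le3U^{2/3}+o(1)$ until the bound $U/100$ is reached. For large $U$, that bound is never reached. Hence $Z_U\to(0,1)$ uniformly on this event.

*The endpoint is off the ridge.* Since $\ell(0,1)=6$, the closed disc of radius $1/2$ about $(0,1)$ lies in $\Omega_{\{2,3\}}$. It is disjoint from the horizontal axis $A_{\{2,3\}}$. By Proposition 3.1(3), it contains no point of $\mathsf R_U$ for large $U$.

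Thus $\operatorname{dist}(\hat X,\mathcal R_\delta)\ge1/2-o(1)$ with probability at least $q_T-o(1)$. This proves part 2. ∎
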